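\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\prox}{prox}

\begin{document}
\title{A Short Analysis of One-Point Gradient-Free Mirror Descent for Saddle-Point Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Analysis of One-Point Mirror Descent}
\institute{}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Beznosikov, Novitskii and Gasnikov, which bounds the expected duality gap of Mirror Descent with one-point feedback on non-smooth convex-concave problems. The proof covers an arbitrary Bregman setup with both stochastic and deterministic noise, and it lowers two constants from $3/2$ to $1$. It needs neither concentration of measure nor an auxiliary run of Mirror Descent. The first is replaced by an integral along half of a great circle, and the second by conditioning the random maximizer on the past.
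\end{abstract}

\section{Introduction}

We consider the convex-concave problem
\begin{equation}\label{problem}
\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\varphi(x,y)
\end{equation}
when only noisy values of $\varphi$ can be observed. The gradient is then estimated by a finite difference in a random direction. With two-point feedback, both values in this difference contain the same realization of the noise. With one-point feedback, the subject of this paper, the realizations may differ.

Beznosikov, Novitskii and Gasnikov \cite{BNG} analyzed Mirror Descent in this model. Their main result \cite[Theorem 1]{BNG} bounds the expected duality gap for a Lipschitz function $\varphi$ and a general Bregman divergence. A proof has to overcome two difficulties. First, a direct use of the Lipschitz condition overestimates the second moment of the finite difference by a factor of the dimension. Second, the duality gap has a maximum inside the expectation, and the maximizer depends on the whole trajectory, so the sampling error does not average out against it. Our goal is to settle each difficulty by one elementary computation.

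\subsection{Related works}

We group earlier arguments according to these two difficulties; see also Table~\ref{tab}.

\textbf{Second moment of the estimator.} The formula for the mean of the spherical estimator is classical \cite{NY,FKM}. The right order of its second moment is due to Shamir \cite{Shamir}, who integrates the tail bound given by concentration of measure on the sphere. His lemma has an unspecified numerical constant, and \cite{BNG} quotes it with the constant $3$. In the Euclidean norm the Poincar\'e inequality on the sphere is enough (see, e.g., \cite{AGD}). In a general norm the finite difference is correlated with the length of the direction, which is why \cite{Shamir,BNG} use fourth moments. A Poincar\'e-type inequality for a different estimator, based on the $\ell_1$-sphere, is proved in \cite{ACPT}.

\textbf{Maximum inside the expectation.} The standard tool is a second, ``ghost'' sequence of prox-steps driven by the errors of the estimator \cite{NJLS,JNT}. It is used in \cite{BNG} and in its two-point predecessor \cite{BSG}. The later analysis in \cite{DTTG} has a better dependence on the deterministic noise. It is written for the weaker criterion $\varphi(\bar x_N,y^*)-\varphi(x^*,\bar y_N)$ and refers to the same tool for the duality gap. In the Euclidean setup one can avoid the ghost sequence by bounding the norm of the sum of the errors directly (see, e.g., \cite{WS}). That shortcut rests on the orthogonality of martingale increments.

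\subsection{Our contribution}

We prove \cite[Theorem 1]{BNG} for the same algorithm, assumptions and criterion, with smaller constants. No result from the works above is assumed. The simplification comes from two observations.

The two query points are antipodal, so they are joined by half of a random great circle. Integrating the derivative along this arc bounds the fourth moment of the finite difference, with an explicit constant and with no tail estimate. This is a spherical form of the rotation argument of Maurey and Pisier \cite{Pisier86}.

The conditional expectations of the random maximizer form a martingale in the feasible set, and the expected Bregman divergences between its consecutive values telescope. This removes the ghost recursion, the tuning of its step, and the separate moment bound for the errors. The telescoping idea is known from martingales in uniformly convex spaces \cite{Pisier75} and from Bayesian regret analysis \cite{RVR}; the Bregman form we use appears in Lattimore and Szepesv\'ari \cite{LS}.

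Thus neither device is ours. What we add is their use in this analysis, which we have not seen elsewhere. Changing one line also gives the smooth version \cite[Theorem 4]{BNG}. We do not treat the results of \cite{BNG} on strong convexity, residual feedback or kernels.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{p{2.5cm}p{4.7cm}p{4.3cm}}
\textbf{Part} & \textbf{Proof in \cite{BNG}} & \textbf{This paper}\\ \hline
mean & divergence theorem, properties of a smoothed function & divergence theorem\\ \hline
second moment & concentration on the sphere, quoted through \cite{Shamir} & one integral along an arc\\ \hline
maximum & ghost prox-sequence, its step, second moment of the errors & one conditioning identity\\ \hline
\end{tabular}
\medskip
\caption{Ingredients of the two proofs.}\label{tab}
\end{table}

\section{Preliminaries}

\subsection{Notation}

Let $\mathcal X\subset\R^{n_x}$ and $\mathcal Y\subset\R^{n_y}$ be convex compact sets, $\Z=\mathcal X\times\mathcal Y$ and $n=n_x+n_y\ge2$. For $v=(v_x,v_y)\in\R^n$ put $Jv=(v_x,-v_y)$. We fix $p\in[1,2]$ and the dual exponent $q\in[2,\infty]$.

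The closed Euclidean unit ball is denoted by $B$. The random vector $\w$ is uniform in $B$, and $\e$ is uniform on its boundary sphere. By $a_q$ we mean any positive number with $\sqrt{\E\|\e\|_q^4}\le a_q^2$. One can take $a_2=1$. For $n\ge3$ one can also take the value used in \cite{BNG}, which is verified in Appendix~\ref{app:facts}:
\begin{equation}\label{aq}
a_q^2=C(n,q)\,n^{2/q-1},\qquad C(n,q)=\min\{2q-1,\ 32\log n-8\}.
\end{equation}

\begin{definition}[Bregman setup]
Let $d$ be continuously differentiable on $\Z$ and $1$-strongly convex with respect to $\|\cdot\|_p$, that is,
\[
V_z(u):=d(u)-d(z)-\la\nabla d(z),u-z\ra\ge\tfrac12\|u-z\|_p^2,\qquad z,u\in\Z.
\]
The prox-operator is $\prox_z(s)=\arg\min_{u\in\Z}\{V_z(u)+\la s,u\ra\}$.
\end{definition}

\begin{definition}[Duality gap]
For $z=(x,y)$ and $u=(x',y')$ put
\[
\gap(z,u)=\varphi(x,y')-\varphi(x',y),\qquad
\varepsilon_{sad}(z)=\max_{u\in\Z}\gap(z,u).
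\]
\end{definition}

\subsection{Settings and assumptions}

Fix $\tau>0$. At a point $z\in\Z+\tau B$ the oracle returns
\[
\tilde\varphi(z,\xi)=\varphi(z)+\xi+\delta(z),
\]
where $\xi$ is random and $\delta$ is a fixed Borel function.

\medskip\noindent\textbf{Assumption 1 (Diameter).}
$V_z(u)\le\Omega^2/2$ for all $z,u\in\Z$. In particular, $\|z-u\|_p\le\Omega$.

\medskip\noindent\textbf{Assumption 2 (Objective).}
On $\Z+\tau B$ the function $\varphi$ is convex in $x$, concave in $y$, and $M$-Lipschitz with respect to $\|\cdot\|_2$.

\medskip\noindent\textbf{Assumption 3 (Noise).}
$\E\xi=0$, $\E\xi^2\le\sigma^2$ and $|\delta|\le\Delta$.

\medskip
These are the hypotheses of \cite[Theorem 1]{BNG}. We have only spelled out the neighbourhood of $\Z$ on which that paper uses convexity-concavity and the Lipschitz condition.

\section{Theoretical results}

This section contains the statements. All proofs are in the Appendix.

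\subsection{Non-smooth case}\label{sec:ns}

\textbf{The method.} The estimator of \cite{BNG} is
\begin{equation}\label{est}
g(z,\e,\xi^\pm)=\frac n{2\tau}\bigl(\tilde\varphi(z+\tau\e,\xi^+)-\tilde\varphi(z-\tau\e,\xi^-)\bigr)J\e,
\end{equation}
where the pair $\xi^\pm=(\xi^+,\xi^-)$ is independent of $\e$.

\medskip\noindent\textbf{Algorithm 1} (\texttt{zoopMD} \cite{BNG}). Choose $z_0\in\Z$ and $\gamma>0$. For $k=0,\dots,N$, draw $(\e_k,\xi_k^\pm)$ independently of the past and set
\[
g_k=g(z_k,\e_k,\xi_k^\pm),\qquad z_{k+1}=\prox_{z_k}(\gamma g_k).
\]
Return $\bar z_N=\frac1{N+1}\sum_{k=0}^Nz_k$.

\medskip
We begin with two properties of the estimator at a fixed point.

\begin{lemma}[Mean]\label{lem:mean}
Under Assumptions 1--3, for all $z,u\in\Z$,
\[
\gap(z,u)\le\la\E g(z,\e,\xi^\pm),z-u\ra+\frac{\Delta\Omega na_q}{\tau}+2\tau M.
\]
\end{lemma}

\begin{lemma}[Second moment]\label{lem:mom}
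Under Assumptions 2 and 3, for all $z\in\Z$,
\[
\E\|g(z,\e,\xi^\pm)\|_q^2\le M_{all}^2:=3\left(3nM^2+\frac{n^2(\sigma^2+\Delta^2)}{\tau^2}\right)a_q^2.
\]
\end{lemma}

The second inequality is the one stated in \cite[Lemma 1]{BNG}. The next lemma concerns Mirror Descent with arbitrary random directions.

\begin{lemma}[Maximum]\label{lem:max}
Let Assumption 1 hold and let $\F_0\subset\dots\subset\F_{N+1}$ be $\sigma$-algebras. Let $g_k$ be square integrable and $\F_{k+1}$-measurable, and put $m_k=\E[g_k\mid\F_k]$. If $z_0\in\Z$ is fixed and $z_{k+1}=\prox_{z_k}(\gamma g_k)$, then
\[
\E\max_{u\in\Z}\sum_{k=0}^N\la m_k,z_k-u\ra\le\frac{\Omega^2}\gamma+\gamma\sum_{k=0}^N\E\|g_k\|_q^2.
\]
\end{lemma}

Together the three lemmas give the main result.

\begin{theorem}\label{th:main}
Under Assumptions 1--3, for every $\gamma>0$ and $N\ge0$, the output of Algorithm 1 on problem \eqref{problem} satisfies
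\begin{equation}\label{main}
\E[\varepsilon_{sad}(\bar z_N)]\le\frac{\Omega^2}{\gamma(N+1)}+\gamma M_{all}^2+\frac{\Delta\Omega na_q}{\tau}+2\tau M.
\end{equation}
\end{theorem}

Theorem 1 of \cite{BNG} is inequality \eqref{main} with the first two terms multiplied by $3/2$, so it follows for all values of the parameters. Tuning them recovers the complexity $n^{1+2/q}\varepsilon^{-4}$ obtained there.

\begin{corollary}\label{cor}
In Theorem~\ref{th:main} let $n\ge3$, take $a_q$ from \eqref{aq}, and suppose that
\[
\tau=\frac{\varepsilon}{8M},\qquad\gamma=\frac{\Omega}{M_{all}\sqrt{N+1}},\qquad\Delta\le\frac{\varepsilon\tau}{4\Omega na_q}.
\]
Then $\E[\varepsilon_{sad}(\bar z_N)]\le\varepsilon$ is reached with
\[
N=\mathcal O\left(1+C(n,q)M^2\Omega^2\left[\frac{n^{2/q}}{\varepsilon^2}+\frac{n^{1+2/q}\sigma^2}{\varepsilon^4}\right]\right).
\]
\end{corollary}

\subsection{Smooth case}\label{sec:s}

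Smoothness affects only the last term of the bound. The following statement implies \cite[Theorem 4]{BNG}.

\begin{theorem}\label{th:smooth}
Suppose, in addition to Assumptions 1--3, that $\nabla\varphi$ is $L$-Lipschitz on $\Z+\tau B$ with respect to $\|\cdot\|_2$. Then \eqref{main} holds with $L\tau^2$ in place of $2\tau M$.
\end{theorem}

\appendix

\section{General facts}\label{app:facts}

The facts in this section are standard. We include their derivations for completeness.

\textbf{Prox-step.} For $z,u\in\Z$ and $s\in\R^n$, H\"older's inequality and strong convexity give
\begin{equation}\label{young}
|\la s,u-z\ra|\le\tfrac12\|s\|_q^2+V_z(u).
\end{equation}
For $z_+=\prox_z(s)$, the optimality condition reads
\[
\la s,z_+-u\ra\le\la\nabla d(z_+)-\nabla d(z),u-z_+\ra=V_z(u)-V_{z_+}(u)-V_z(z_+).
\]
Adding the bound \eqref{young} for $\la s,z-z_+\ra$, we get
\begin{equation}\label{step}
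\la s,z-u\ra\le\tfrac12\|s\|_q^2+V_z(u)-V_{z_+}(u).
\end{equation}

\textbf{Sphere and ball.} A Lipschitz function $f$ on $B$ is differentiable almost everywhere. The area of the unit sphere is $n$ times the volume of $B$, so the divergence theorem takes the form
\begin{equation}\label{div}
n\,\E[f(\e)\e]=\E\nabla f(\w).
\end{equation}
Write $e_1$ for the first coordinate of $\e$ and take $f(w)=w_1|w_1|^{r-2}$ with $r\ge2$. Since $\E\|\w\|_2^{r-2}=\frac n{n+r-2}$, we obtain, in every dimension $n\ge1$,
\begin{equation}\label{moments}
\E|e_1|^r=\frac{r-1}{n+r-2}\,\E|e_1|^{r-2},\qquad\text{in particular}\quad\E e_1^4=\frac3{n(n+2)}.
\end{equation}

\textbf{The value \eqref{aq}.} Bounds of this type are known from \cite{GVG}. The proof of Theorem~\ref{th:main} works for any admissible $a_q$ and does not use this paragraph.

By \eqref{moments} and Jensen's inequality, $\E|e_1|^r\le\frac{r-1}n(\E|e_1|^r)^{1-2/r}$, that is, $(\E|e_1|^r)^{2/r}\le\frac{r-1}n$. For $2\le q<\infty$, the Jensen and Cauchy--Schwarz inequalities then give
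\[
\sqrt{\E\|\e\|_q^4}\le\bigl(\E\|\e\|_q^{2q}\bigr)^{1/q}\le\bigl(n^2\,\E|e_1|^{2q}\bigr)^{1/q}\le(2q-1)n^{2/q-1}.
\]
Let $n\ge3$ and $t=2\log n>2$. For $q\le t$ the last expression equals \eqref{aq}. For $t<q\le\infty$ we use $\|\e\|_q\le\|\e\|_t$ as well. As $n^{2/t}<3$, this gives the further bound $3(4\log n-1)/n\le(32\log n-8)n^{2/q-1}$.

\section{Proofs for Section~\ref{sec:ns}}

\subsubsection*{Proof of Lemma~\ref{lem:mean}.}
The noises $\xi^\pm$ are centered and independent of $\e$, and $-\e$ has the same law as $\e$. Together with \eqref{div}, this gives
\[
\E g=\frac n\tau\E\bigl[(\varphi+\delta)(z+\tau\e)J\e\bigr]
=\E\bigl[J\nabla\varphi(z+\tau\w)\bigr]+\frac n\tau\E\bigl[\delta(z+\tau\e)J\e\bigr].
\]
The last term has $q$-norm at most $n\Delta a_q/\tau$, so its inner product with $z-u$ is at least $-\Delta\Omega na_q/\tau$.

Let $z=(x,y)$ and $u=(x',y')$. Add the gradient inequalities for convexity in $x$ and concavity in $y$ at the point $z+\tau\w$. Almost surely,
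\begin{equation}\label{cc}
\la J\nabla\varphi(z+\tau\w),z-u\ra\ge\varphi\bigl((x,y')+\tau\w\bigr)-\varphi\bigl((x',y)+\tau\w\bigr).
\end{equation}
The right-hand side is at least $\gap(z,u)-2\tau M$. Taking the expectation finishes the proof. \qed

\subsubsection*{Proof of Lemma~\ref{lem:mom}.}
Put $f(w)=\varphi(z+\tau w)$ and $D=f(\e)-f(-\e)$.

\textbf{Step 1.} We show that
\begin{equation}\label{D}
\sqrt{\E D^4}\le2\pi^2\tau^2M^2/n,
\end{equation}
using only that $f$ is $\tau M$-Lipschitz on $B$. We may assume that $f$ is smooth. Indeed, composing with the projection onto $B$ and mollifying preserves the Lipschitz bound, and \eqref{D} passes to uniform limits.

Let $(\e,\bv)$ be the first two columns of a uniformly random orthogonal matrix. For every $\theta$, the rotated pair
\[
\e_\theta=\e\cos\theta+\bv\sin\theta,\qquad\bv_\theta=-\e\sin\theta+\bv\cos\theta
\]
has the same law as $(\e,\bv)$. As $\theta$ runs from $0$ to $\pi$, the point $\e_\theta$ moves from $\e$ to $-\e$ with velocity $\bv_\theta$. Hence, by Jensen's inequality,
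\[
\E D^4=\E\left(\int_0^\pi\la\nabla f(\e_\theta),\bv_\theta\ra\,d\theta\right)^4
\le\pi^4\,\E\la\nabla f(\e),\bv\ra^4\le\frac{3\pi^4(\tau M)^4}{(n-1)(n+1)}.
\]
The last step is \eqref{moments} in dimension $n-1$: given $\e$, the vector $\bv$ is uniform on the unit sphere of $\e^\perp$, and the projection of $\nabla f(\e)$ onto $\e^\perp$ has length at most $\tau M$. Since $3/(n^2-1)\le4/n^2$ for $n\ge2$, we get \eqref{D}.

\textbf{Step 2.} We have $g=\frac n{2\tau}(D+\eta+\zeta)J\e$, where $\eta=\delta(z+\tau\e)-\delta(z-\tau\e)$ and $\zeta=\xi^+-\xi^-$. Here $|\eta|\le2\Delta$, while $\zeta$ is centered and independent of $\e$, with $\E\zeta^2\le4\sigma^2$. Using $(a+b)^2\le\frac32a^2+3b^2$, we find
\[
\E\bigl[(D+\eta+\zeta)^2\mid\e\bigr]=(D+\eta)^2+\E\zeta^2\le\tfrac32D^2+12\Delta^2+4\sigma^2.
\]
Multiply by $\frac{n^2}{4\tau^2}\|\e\|_q^2$ and take the expectation. By the Cauchy--Schwarz inequality, $\E[D^2\|\e\|_q^2]\le a_q^2\sqrt{\E D^4}$. Thus \eqref{D} and $3\pi^2/4<9$ yield
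\[
\E\|g\|_q^2\le\left(\frac{3\pi^2}4\,nM^2+\frac{n^2(3\Delta^2+\sigma^2)}{\tau^2}\right)a_q^2\le M_{all}^2.
\]
This proves the lemma. \qed

\subsubsection*{Proof of Lemma~\ref{lem:max}.}
Let $\hat u$ be the maximizer of least Euclidean norm; it is a Borel function of $\sum_km_k$. Put
\[
u_k=\E[\hat u\mid\F_k].
\]
Then $u_k\in\Z$ by convexity, and $u_{N+1}=\hat u$. The vectors $m_k,z_k,u_k$ are $\F_k$-measurable, so
\[
\E\la m_k,z_k-\hat u\ra=\E\la m_k,z_k-u_k\ra=\E\la g_k,z_k-u_k\ra.
\]
The vector $g_k$ is $\F_{k+1}$-measurable, so $\E\la g_k,\hat u\ra=\E\la g_k,u_{k+1}\ra$. We arrive at the identity
\[
\E\la m_k,z_k-\hat u\ra=\E\la g_k,z_k-\hat u\ra+\E\la g_k,u_{k+1}-u_k\ra.
\]
With $s=\gamma g_k$, apply \eqref{step} to the first term on the right and \eqref{young} to the second:
\[
\gamma\,\E\la m_k,z_k-\hat u\ra\le\gamma^2\E\|g_k\|_q^2+\E\bigl[V_{z_k}(\hat u)-V_{z_{k+1}}(\hat u)\bigr]+\E V_{u_k}(u_{k+1}).
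\]
Since $(u_k)$ is a martingale, the linear part of $V_{u_j}(u_k)$ has mean zero for $j\le k$. Hence $\E V_{u_j}(u_k)=\E d(u_k)-\E d(u_j)$. So both of the last two terms telescope, and their sum over $k=0,\dots,N$ is at most
\[
\E V_{z_0}(\hat u)+\E V_{u_0}(\hat u)\le\Omega^2.
\]
It remains to divide by $\gamma$. \qed

\subsubsection*{Proof of Theorem~\ref{th:main}.}
Let $\F_k$ be generated by $(\e_i,\xi_i^\pm)$ with $i<k$. Given $\F_k$, the vector $g_k$ is the estimator \eqref{est} at the fixed point $z_k$. By convexity of $\gap(\cdot,u)$ and Lemma~\ref{lem:mean}, simultaneously for all $u\in\Z$,
\[
\gap(\bar z_N,u)\le\frac1{N+1}\sum_{k=0}^N\la m_k,z_k-u\ra+\frac{\Delta\Omega na_q}\tau+2\tau M.
\]
Take the maximum over $u$ and then the expectation. Lemma~\ref{lem:max}, with the bound $\E\|g_k\|_q^2\le M_{all}^2$ from Lemma~\ref{lem:mom}, gives \eqref{main}. \qed

\subsubsection*{Proof of Corollary~\ref{cor}.}
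With these parameters, the right-hand side of \eqref{main} is at most $2\Omega M_{all}/\sqrt{N+1}+\varepsilon/2$. So it suffices to have $N+1\ge16\Omega^2M_{all}^2/\varepsilon^2$, and
\[
\frac{16\Omega^2M_{all}^2}{\varepsilon^2}\le\frac{144\,na_q^2M^2\Omega^2}{\varepsilon^2}+\frac{3072\,n^2a_q^2\sigma^2M^2\Omega^2}{\varepsilon^4}+3.
\]
Now substitute \eqref{aq}. \qed

\section{Proofs for Section~\ref{sec:s}}

\subsubsection*{Proof of Theorem~\ref{th:smooth}.}
Since $\E\w=0$, Taylor's formula gives $|\E\varphi(v+\tau\w)-\varphi(v)|\le L\tau^2/2$ for every $v\in\Z$. The expectation of the right-hand side of \eqref{cc} is therefore at least $\gap(z,u)-L\tau^2$. Thus Lemma~\ref{lem:mean} holds with $L\tau^2$ in place of $2\tau M$, and the rest of the proof of Theorem~\ref{th:main} is unchanged. \qed

\end{document}
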